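\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\Ent}{\textsc{Entail}}
\newcommand{\Ovl}{\textsc{Overlap}}
\newcommand{\Jn}{\textsc{Join}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{The Time Exponent of $k$-Equivalence Relations Tends to 2 under the Low-Dimensional Orthogonal Vectors Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Equality, collinearity and cocyclicity are the cases $k=1,2,3$ of the $k$-equivalence relations of Selsam and Han. Union-find decides the first in almost linear time, and one would like an analogue for every $k$. We rule this out, assuming the Orthogonal Vectors hypothesis in logarithmic dimension for randomized algorithms: for every $\eps>0$ and every sufficiently large fixed $k$, entailment from $n$ atoms over distinct terms cannot be decided in time $O(n^{2-\eps})$. Time $O(kn^2)$ suffices. The lower bound comes from an unconditional equivalence. Entailment has a subquadratic exponent independent of $k$ if and only if the same is true of deciding whether two sets, one from each of two lists, share $k$ elements. Under the same hypothesis and for large fixed $k$, we also show that a subgraph $K_{2,k}$ cannot be detected in time $O(p^{2-\eps})$ or $O(e^{4/3-\eps})$ in graphs with $p$ vertices and $e$ edges.
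\end{abstract}

\section{Introduction}

Two lines with two common points are the same line, and two circles with three common points are the same circle. Selsam and Han~\cite{SH} axiomatized this pattern as a \emph{$k$-equivalence relation}, and decided entailment from $n$ atoms in time $O(kn^2+n^3)$ by merging sets of terms that have $k$ members in common. For $k=1$ this is the job of union-find, which is almost linear~\cite{Tarjan}. The natural question is whether their generalization of equality comes with a generalization of union-find: a procedure running in time $f(k)\,n^{1+o(1)}$, or at least $f(k)\,n^{2-\eps}$, for some function $f$.

We show that it does not, assuming the Orthogonal Vectors hypothesis in logarithmic dimension. Under that hypothesis, the best exponent $c$ in a running time $f(k)\,n^c$ is exactly $2$ (Corollary~\ref{cor:main}). The bound holds for distinct terms and one query known in advance, so it also covers incremental and proof-producing procedures. Behind it is an unconditional theorem: entailment has a subquadratic exponent independent of $k$ exactly when the decision version of the overlap join of two lists of sets does (Theorem~\ref{thm:main}). The lower bounds concern large fixed $k$. They do not determine the exponents for lines and circles.

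The difficulty is that a merge ignores where its two sets came from. Hard instances of a join have two lists, and sets in the \emph{same} list overlap heavily, so merging collapses them. Earlier reductions suppress such overlaps at the price of a threshold $k$ that grows with the input~\cite{KM,BKN}. We give a reduction in which $k$ is constant and the size is almost preserved. Subspace polynomials make many intersections across the lists one dimension larger than any intersection within a list. An evasive map then cuts these intersections down to a constant size.

\section{$k$-Equivalence Relations}

\begin{definition}[\cite{SH}]
A relation $R$ of arity $k+1$ is a \emph{$k$-equivalence relation} if it obeys these laws:
\begin{center}
\begin{tabular}{|l|l|}
\hline
Sub-reflexivity & $R$ holds on every tuple with a repeated entry \\ \hline
Perm-invariance & $R$ does not depend on the order of its arguments \\ \hline
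$k$-transitivity & if $x_1,\dots,x_k$ are distinct, $R(\vec x,y)$ and $R(\vec x,z)$, then $R(x_2,\dots,x_k,y,z)$ \\ \hline
\end{tabular}
\end{center}
We write $\Phi_R(X)$ if $R$ holds on all $(k+1)$-subsets of $X$.
\end{definition}

We compare three problems. Different terms always denote different elements.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Problem} & \textbf{Input} & \textbf{Question} \\ \hline
$\Ent_k$ & $n$ hypotheses and a query, all $R$-atoms & Is the query entailed? \\ \hline
$\Ovl_k$ & a list of sets of total size $n$ & Do two of them share at least $k$ elements? \\ \hline
$\Jn_k$ & two lists $\cA,\cB$ of sets of total size $n$ & Is $|u\cap v|\ge k$ for some $u\in\cA$, $v\in\cB$? \\ \hline
\end{tabular}
\end{center}
Algorithms run on a word RAM and may be randomized with bounded error. When we call one many times, we first reduce its error by $O(\log n)$ repetitions. Terms and elements are numbered consecutively. Hidden constants may depend on $k$ and on other fixed parameters, except in the bounds $O(kn)$ and $O(kn^2)$.

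\begin{definition}
A sequence of problems $(P_k)$ is \emph{uniformly subquadratic} if there is one $\eps>0$ such that every $P_k$ has an $O(n^{2-\eps})$-time algorithm.
\end{definition}

\begin{definition}[Low-dimensional OV hypothesis; see~\cite{Rub}]
For every $\delta>0$ there is a $c$ such that no $O(N^{2-\delta})$-time algorithm decides, given two lists of $N$ vectors in $\{0,1\}^{c\log N}$, whether a vector of the first is orthogonal to a vector of the second.
\end{definition}

\section{Basic Properties}

Say that two sets \emph{overlap} if they share at least $k$ elements. The first lemma is the basis of the procedure in~\cite{SH}. We include its proof.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] Let $R$ be a $k$-equivalence relation and $T\subseteq X$ with $|T|=k$. If $R(T,z)$ for all $z\in X\setminus T$, then $\Phi_R(X)$. In particular, if $X,Y$ overlap, then $\Phi_R(X)$ and $\Phi_R(Y)$ imply $\Phi_R(X\cup Y)$.
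\item[(ii)] Given sets no two of which overlap, let $R$ hold on the tuples that have a repeated entry or lie inside one of the sets. Then $R$ is a $k$-equivalence relation.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call a $k$-subset $T'\subseteq X$ a base if $R(T',z)$ for all $z\in X$. By $k$-transitivity and perm-invariance, exchanging any member of a base for any $y\in X$ outside it gives a base. Since $T$ is a base, every $k$-subset is one. For the second claim take $T\subseteq X\cap Y$.

(ii) Only $k$-transitivity needs proof, and we may assume that its conclusion has no repeated entry. If $y$ or $z$ equals $x_1$, the conclusion is a permutation of a premise. Otherwise each premise lies inside one of the sets. Both sets contain $x_1,\dots,x_k$, so they are the same set. \qed
\end{proof}

To decide $\Ent_k$, discard hypotheses with a repeated term and make a \emph{block} from the terms of each remaining one. Merge overlapping blocks, in any order, until none remain. By Lemma~\ref{lem:blocks}, a query with distinct terms is entailed exactly when it lies in a final block. The \emph{weight} of a block is the number of hypotheses merged into it. A block of weight $w$ has at most $k+w$ terms, so the blocks always have total size $O(kn)$.

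\begin{lemma}\label{lem:saturate}
In time $O(kn)$ we can \emph{saturate} a block $X$, that is, merge overlapping blocks into it until it overlaps no other block. Hence $\Ent_k$ can be decided in time $O(kn^2)$.
\end{lemma}

\begin{proof}
List for each term the other blocks that contain it, and give each block a counter. Process the terms of $X$ one at a time, incrementing the counters of the blocks on their lists. When a counter reaches $k$, merge that block into $X$ and queue its new terms. Each list is scanned at most once. For the second claim, saturate each block that has not yet been absorbed. Of any two final blocks, the one saturated later does not overlap the other. \qed
\end{proof}

\section{Separating Two Lists of Sets}

Fix integers $m\ge r\ge1$. We transform two lists of sets so that intersections within a list become small, while a large intersection across the lists survives with useful probability.

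\subsection{An evasive map}

Let $K$ be the algebraic closure of $\FF_2$. Choose an $r\times m$ Vandermonde matrix $A$ over $K$ with distinct nodes, so that all its $r\times r$ minors are nonzero. Put $d_j=m+1-j$ and define $h\colon K^m\to K^r$ by
\[ h_i(x)=\sum_{j=1}^m A_{ij}\,x_j^{d_j}. \]
This map and the next lemma are due to Dvir and Lovett~\cite{DL}; see also~\cite{BS}.

\begin{lemma}\label{lem:evasive}
On an $r$-dimensional affine subspace of $K^m$, the map $h$ takes each value at most $m^r$ times.
\end{lemma}

\begin{proof}
Put the subspace in reduced echelon form. There are pivots $j_1<\dots<j_r$ such that the $z_a=x_{j_a}$ are free coordinates, and every other $x_j$ is an affine function of those $z_a$ with $j_a<j$. Multiply the system $h(x)=y$ by the inverse of the pivot submatrix of $A$. It becomes
\[ z_a^{d_{j_a}}=y'_a+\sum_{j\text{ not a pivot}}A'_{aj}\,x_j(z)^{d_j}\qquad(a=1,\dots,r). \]
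Give $z_a$ the weight $1/d_{j_a}$. The left side has weight $1$. Every monomial on the right has smaller weight, because $j_a<j$ implies $d_j<d_{j_a}$. By repeated rewriting, each polynomial agrees on the solution set with one whose degree in each $z_a$ is below $d_{j_a}$. Such polynomials form a space of dimension at most $m^r$, and polynomials interpolate any function on a finite set. So there are at most $m^r$ solutions. \qed
\end{proof}

Let $\Delta$ be the maximum of $|W\cap h^{-1}(y)|$ over all $r$-dimensional affine subspaces $W\subseteq K^m$ and all $y\in K^r$. Thus $1\le\Delta\le m^r$. We need this maximum to be attained often over finite fields.

\begin{lemma}\label{lem:often}
There is a power of two $q_0$ such that $h$ is defined over $\FF_{q_0}$ and the following holds for all large powers $q$ of $q_0$. If $W\subseteq\FF_q^m$ is a uniformly random $r$-dimensional affine subspace and $y\in\FF_q^r$ is uniform and independent of $W$, then
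\[ \Pr\big[\,|W\cap h^{-1}(y)|=\Delta\,\big]\ \ge\ c_0:=\frac1{2\,\Delta!}. \]
\end{lemma}

\begin{proof}
A \emph{frame} is a tuple $w=(w_0,\dots,w_r)$ in $K^m$ with $w_1,\dots,w_r$ linearly independent. It parametrizes a subspace by $w(z)=w_0+\sum_i z_iw_i$. A pair $(w,y)$ has $P=(r+1)m+r$ coordinates. Let $Z$ be the set of tuples $(w,y,z^{(1)},\dots,z^{(\Delta)})$ in which $w$ is a frame, the $z^{(i)}\in K^r$ are distinct, and $h(w(z^{(i)}))=y$ for all $i$.

By the choice of $\Delta$, the set $Z$ is nonempty. It is open in the zero set of $\Delta r$ polynomials on $K^{P+\Delta r}$, so each irreducible component has dimension at least $P$. Choose $q_0$ so that $h$ and one component are defined over $\FF_{q_0}$. The Lang--Weil theorem~\cite{LW} says that an absolutely irreducible variety of dimension $D$ over $\FF_{q_0}$ has $(1+o(1))q^D$ points over $\FF_q$. Hence $Z$ has at least $q^P/2$ points over $\FF_q$.

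Each $(w,y)$ extends to at most $\Delta!$ points of $Z$. So at least $c_0q^P$ pairs $(w,y)$ over $\FF_q$ have exactly $\Delta$ solutions $z\in\FF_q^r$. There are at most $q^P$ pairs in all, and every subspace has the same number of frames. \qed
\end{proof}

\subsection{Procedure}

Let $q$ be a large power of $q_0$, let $Q=q^m$, and identify $E=\FF_Q$ with $\FF_q^m$ by choosing a basis. Then $h$ maps $E$ to $\FF_q^r$. Let
\[ \cP=\Big\{\,b+\sum_{i=0}^{r-1}a_i\,x^{q^i}\ :\ b,a_0,\dots,a_{r-1}\in E\,\Big\}. \]
Every polynomial in $\cP$ or in $x^{q^r}+\cP$ is an $\FF_q$-affine map on $E$. Its set of roots in $E$ is therefore empty or an affine subspace.

The input to the procedure in Figure~\ref{fig:sep} is two lists $\cA,\cB$, each of $N$ subsets of a universe $\Lambda$ with $|\Lambda|\le\sqrt q$. Different positions count as different members, even when they hold equal sets. The procedure replaces each member $u$ by a set $S(u)\subseteq E^2$ of at most $Q$ points. It takes time $\tilde O(NQ)$.

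\begin{figure}
\begin{algorithmic}[1]
\Procedure{Separate}{$\cA$, $\cB$}
\State $y\gets$ a uniformly random injection $\Lambda\to\FF_q^r$
\For{$u$ in $\cA$} $f_u\gets$ a uniformly random member of $\cP$ \EndFor
\For{$u$ in $\cB$} $f_u\gets$ a uniformly random member of $x^{q^r}+\cP$ \EndFor
\For{$u$ in $\cA$ or $\cB$} $S(u)\gets\{(x,f_u(x)) : x\in E,\ h(x)\in y(u)\}$ \EndFor
\EndProcedure
\end{algorithmic}
\caption{Separating two lists. All random choices are independent.}\label{fig:sep}
\end{figure}

\subsection{Example}

Take $r=1$. Members of $\cA$ receive polynomials $ax+b$, and members of $\cB$ receive $x^q+ax+b$. Two different polynomials from the same list agree in at most one point. Polynomials from different lists agree on a whole $\FF_q$-line of $E$ with probability about $q^{-2}$. Such a line typically meets the fibres of $h$ that belong to a constant fraction of the elements of $\Lambda$. A single point meets only one fibre. Raising $r$ keeps this gap of one dimension and supplies $Q^{r+1}$ polynomials, so the sets $S(u)$ can be much smaller than the lists.

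\subsection{Guarantees}

\begin{lemma}\label{lem:subspace}
A uniformly random $g\in x^{q^r}+\cP$ has $q^r$ roots in $E$ with probability at least $q^{-r(r+1)}$. Conditioned on this, the roots form a uniformly random $r$-dimensional affine subspace.
\end{lemma}

\begin{proof}
Let $W$ be such a subspace, and take $r+1$ points that span it affinely. A member of $\cP$ that vanishes at these points vanishes on $W$. Its degree is below $q^r$, so it is zero. Evaluation at the points is therefore a bijection $\cP\to E^{r+1}$, and exactly one $g\in x^{q^r}+\cP$ vanishes on $W$. This $g$ has degree $q^r$, so it has no other roots. Finally, the graphs of affine maps $\FF_q^r\to\FF_q^{m-r}$ give $q^{(r+1)(m-r)}$ subspaces, while $|\cP|=q^{(r+1)m}$. \qed
\end{proof}

\begin{lemma}\label{lem:sep}
Fix $k$ such that $\ell=\lceil k/\Delta\rceil\ge8(r+1)m$. For all large powers $q$ of $q_0$, the output of \textsc{Separate} has the following properties.
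\begin{enumerate}
\item[(i)] If $u\in\cA$, $v\in\cB$ and $|u\cap v|<\ell$, then $|S(u)\cap S(v)|<k$.
\item[(ii)] If $u\in\cA$, $v\in\cB$ and $|u\cap v|\ge\ell$, then $|S(u)\cap S(v)|\ge k$ with probability $\Omega(q^{-r(r+1)})$.
\item[(iii)] Except with probability $2N^2/Q^{r+1}$, all different members $u,v$ of the same list have $|S(u)\cap S(v)|<k/3$.
\item[(iv)] Except with probability $Q^4(2N/Q^2)^k$, no two points of $E^2$ lie together in $k$ of the sets $S(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For members $u,v$, let $W$ be the set of roots of $f_v-f_u$ in $E$. Since $y$ is injective,
\begin{equation}\label{eq:count}
|S(u)\cap S(v)|=\sum_{\lambda\in u\cap v}|W\cap h^{-1}(y(\lambda))|.
\end{equation}
If $f_u\ne f_v$, then $W$ lies in an affine subspace of dimension $r$, so each summand is at most $\Delta$.

(i) The sum is at most $(\ell-1)\Delta<k$.

(ii) The difference $f_v-f_u$ is uniform in $x^{q^r}+\cP$. Condition on the event of Lemma~\ref{lem:subspace}, so that $W$ is a uniform subspace, independent of $y$. Let $\pi(W)$ be the fraction of values in $\FF_q^r$ that $h$ takes exactly $\Delta$ times on $W$. By Lemma~\ref{lem:often} and Jensen's inequality, $\mathbb E[\pi(W)^\ell]\ge c_0^\ell$. Fix $\ell$ elements of $u\cap v$. Their images under $y$ are within statistical distance $\ell^2/q^r$ of independent uniform values. So with conditional probability at least $c_0^\ell/2$, all $\ell$ of their summands equal $\Delta$. The sum is then at least $\ell\Delta\ge k$.

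(iii) We have $f_u=f_v$ with probability $Q^{-(r+1)}$. Otherwise their difference is nonzero of degree at most $q^{r-1}$, so $h(W)$ fills at most a fraction $1/q$ of $\FF_q^r$. Put $j=\lceil\ell/4\rceil$. The probability that $y$ sends some $j$ elements of $\Lambda$ into $h(W)$ is at most
\[ |\Lambda|^jq^{-j}\le q^{-\ell/8}\le Q^{-(r+1)}. \]
If this does not happen, then fewer than $\ell/4$ summands in~\eqref{eq:count} are nonzero. The sum is then below $\ell\Delta/4\le(\ell-1)\Delta/3<k/3$. Take a union bound over the fewer than $N^2$ pairs.

(iv) Two points with the same first coordinate never lie in the same set. If $x\ne x'$, then $(f_u(x),f_u(x'))$ is uniform in $E^2$, because $\cP$ contains all polynomials $ax+b$. So $k$ given sets contain two given points with probability at most $Q^{-2k}$. Take a union bound. \qed
\end{proof}

\section{Deciding $k$-Equivalence Relations}

\subsection{From joins to entailment}

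The procedure needs a small universe. This costs nothing for the question of uniform subquadratic time.

\begin{lemma}\label{lem:universe}
Suppose there are $\gamma,\delta\in(0,1)$ such that, for every $\ell$, the instances of $\Jn_\ell$ with $N$ sets per list and a universe of size at most $N^\gamma$ can be solved in time $O(N^{2-\delta})$. Then $(\Jn_\ell)$ is uniformly subquadratic.
\end{lemma}

\begin{proof}
Take any instance of total size $n$, with no empty sets, and sort each set. At most $n^{1-\gamma/2}$ sets have more than $n^{\gamma/2}$ elements. Compare each of them with the whole opposite list in time $O(n)$, and then remove them.

Call an element \emph{rare} if it lies in at most $n^{1-\gamma}$ sets. Enumerate the at most $n^{2-\gamma}$ pairs that share a rare element, and test each in time $O(n^{\gamma/2})$. Then delete the rare elements, which does not change the intersection of any other pair. At most $n^\gamma$ elements remain. Pad both lists to $N=n$ sets and apply the assumed algorithm. The total time is $O(n^{2-\gamma/2}+n^{2-\delta})$. \qed
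\end{proof}

\begin{lemma}\label{lem:hard}
Suppose that for some $\eps>0$ and infinitely many $k$, $\Ent_k$ can be decided in time $O(n^{2-\eps})$. Then $(\Jn_\ell)$ is uniformly subquadratic.
\end{lemma}

\begin{proof}
Assume $\eps\le1/2$ and set
\[ s=\lceil8/\eps\rceil,\qquad r=2s+1,\qquad m=r(r+1),\qquad \gamma=\frac1{4sm}. \]
These depend only on $\eps$, and so do $\Delta$ and $q_0$. We verify the premise of Lemma~\ref{lem:universe} for an arbitrary threshold $\ell_0$.

Choose one of the given values of $k$ with $\ell=\lceil k/\Delta\rceil\ge\max(\ell_0,8(r+1)m)$. Add the same $\ell-\ell_0$ new elements to every set, so that the threshold becomes $\ell$. Let $q$ be the least power of $q_0$ with $Q\ge N^{1/s}$. Then $Q=\Theta(N^{1/s})$, and for large $N$ the universe has size at most $N^\gamma+\ell\le\sqrt q$.

In one \emph{trial} we run \textsc{Separate} and treat the points of $E^2$ as terms. Take disjoint sets $M_\cA,M_\cB$ of fresh terms, of sizes $\lfloor(k+1)/2\rfloor$ and $\lceil(k+1)/2\rceil$. Form the sets
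\[ M_\cA\cup S(u)\quad(u\in\cA),\qquad M_\cB\cup S(v)\quad(v\in\cB). \]
For each such set $X$ with more than $k$ terms, pick a $k$-subset $T$ and assert $R(T,z)$ for all $z\in X\setminus T$. This gives $O(NQ)$ hypotheses. The query is $R(M_\cA\cup M_\cB)$. We run $Cq^{r(r+1)}=CQ$ independent trials, for a large constant $C$, and accept if some query is entailed.

Suppose the join has a solution $(u,v)$. By Lemma~\ref{lem:sep}(ii), with probability at least $0.9$ some trial has $|S(u)\cap S(v)|\ge k$. In that trial Lemma~\ref{lem:blocks}(i) gives $\Phi_R$ on the union of the two sets, which contains the query.

Suppose the join has no solution. The event in Lemma~\ref{lem:sep}(iii) holds in all trials, except with probability $O(Q\cdot N^2/Q^{r+1})=O(1/Q)$. When it holds, sets from the same list share fewer than $k/3+k/2+1\le k$ terms. Sets from different lists share fewer than $k$ terms by Lemma~\ref{lem:sep}(i). No set contains both $M_\cA$ and $M_\cB$. So Lemma~\ref{lem:blocks}(ii) gives a model of the hypotheses in which the query fails.

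The total time is $\tilde O(Q\,(NQ)^{2-\eps})=\tilde O(N^{2-\eps+3/s})=O(N^{2-\eps/2})$. \qed
\end{proof}

\subsection{From entailment to overlaps}

For the converse we must deal with cascades, in which each merge enables the next. The key observation is that a long cascade produces a heavy block, and heavy blocks are few.

\begin{lemma}\label{lem:easy}
Fix $k$ and $0<\eps\le1$. If $\Ovl_k$ can be decided in time $O(n^{2-\eps})$, then $\Ent_k$ can be decided in time $O(n^{2-\eps/10})$.
\end{lemma}

\begin{proof}
Let $L=\lceil n^{\eps/10}\rceil$, and call a block \emph{light} if its weight is at most $L$. In a \emph{round}, we compute a maximal collection of disjoint pairs of overlapping light blocks and merge each pair.

We claim that after round $i$, every overlapping pair of light blocks includes one of weight greater than $i$. This is clear for $i=0$. For $i\ge1$, maximality shows that the pair includes a block created in round $i$. By induction, one of the two parts of that block had weight greater than $i-1$, which proves the claim.

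So after $L$ rounds no two light blocks overlap. At most $n/L$ blocks are not light. Saturate each of them that has not yet been absorbed, in total time $O(n^2/L)$. As in Lemma~\ref{lem:saturate}, no overlapping pair remains, and we can answer the query.

To carry out a round, divide the light blocks into $O(\sqrt n)$ groups of $O(\sqrt n)$ blocks. For each pair of groups, including each group with itself, repeatedly find an overlapping pair among their unmatched members and match it. One search takes $O(\log n)$ calls to $\Ovl_k$: split the candidates into three nearly equal parts, discard a part whose removal leaves an overlapping pair, and recurse. There are $O(n)$ searches, since each either creates a match or finishes a pair of groups. Each call has size $O(\sqrt n\,L)$. All rounds together therefore take time $\tilde O(L\cdot n\cdot(\sqrt n\,L)^{2-\eps})=\tilde O(n^{2-\eps/5})$. \qed
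\end{proof}

\subsection{Asymptotics}

\begin{theorem}[Equivalence]\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For some $\eps>0$ and infinitely many $k$, $\Ent_k$ can be decided in time $O(n^{2-\eps})$.
\item[(b)] $(\Ent_k)$ is uniformly subquadratic.
\item[(c)] $(\Ovl_k)$ is uniformly subquadratic.
\item[(d)] $(\Jn_k)$ is uniformly subquadratic.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:hard} shows that (a) implies (d). To get (c) from (d), number the sets, and for each bit position join the sets having a $0$ there with those having a $1$. Lemma~\ref{lem:easy} shows that (c) implies (b), and (b) clearly implies (a). \qed
\end{proof}

\begin{theorem}[Consequences]\label{thm:cons}
If the statements of Theorem~\ref{thm:main} hold, then there is a single $\delta>0$ such that, for all fixed $c,d,t$:
\begin{enumerate}
\item[(i)] an orthogonal pair between two lists of $N$ vectors in $\{0,1\}^{c\log N}$ can be detected in time $O(N^{2-\delta})$;
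\item[(ii)] the same holds for vectors in $\mathbb Z^d$ with entries of absolute value at most $N^c$ (Hopcroft's problem);
\item[(iii)] Max-$t$-SAT with $\nu$ variables and polynomially many clauses can be solved in time $O(2^{(1-\delta)\nu})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let every $\Jn_\ell$ be solvable in time $O(n^{2-\eps})$, with $\eps\le1$, and put $\gamma=\eps/4$. Suppose that we seek a pair $(u,v)$ from two lists of length $N$ that satisfies a constant number $\ell$ of conditions $C_i(a_i(u),b_i(v))$. Suppose also that each $b_i$ has a known range of at most $N^\gamma$ values, and that everything can be evaluated in polylogarithmic time. Replace
\[ u\ \text{ by }\ \{(i,b):C_i(a_i(u),b)\},\qquad v\ \text{ by }\ \{(i,b_i(v)):1\le i\le\ell\}. \]
These sets share $\ell$ elements exactly when all conditions hold. So the search takes time $\tilde O(N^{(1+\gamma)(2-\eps)})=O(N^{2-\eps/2})$.

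For (i), cut the coordinates into a constant number of pieces of length at most $\gamma\log_2 N$, and require orthogonality on each piece.

For (ii), choose a constant number of primes between $N^{\gamma/d}/2$ and $N^{\gamma/d}$ whose product exceeds $dN^{2c}$. Require orthogonality modulo each prime.

For (iii), let $u$ and $v$ range over the assignments to the two halves of the variables, so that $N=2^{\nu/2}$. We may add dummy variables to make all divisions exact. Cut each half into $g=\lceil t/\gamma\rceil$ equal groups. Charge each clause to a set $I$ of $t$ groups that contains its variables. There are $\ell=\binom{2g}{t}$ such sets, and each has at most $N^\gamma$ assignments. Try all of the polynomially many ways to prescribe, for every $I$, how many of its clauses are satisfied. Each prescription is a conjunction of the form above. The total time is $O(2^{(1-\eps/5)\nu})$.

Take $\delta=\eps/5$. \qed
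\end{proof}

\begin{corollary}\label{cor:main}
Assume the low-dimensional OV hypothesis, or more generally that no $\delta$ as in Theorem~\ref{thm:cons} exists. Then for every $\eps>0$ there is a $k_0$ such that, for each $k\ge k_0$, neither $\Ent_k$ nor $\Ovl_k$ can be decided in time $O(n^{2-\eps})$. In particular, the least $c$ for which $\Ent_k$ can be decided in time $f(k)\,n^c$ for some $f$ is $2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:cons}, statements (a) and (c) fail. The failure of (a) is the claim for $\Ent_k$. Adding one new element to every set reduces $\Ovl_k$ to $\Ovl_{k+1}$, so the failure of (c) gives the claim for $\Ovl_k$. The upper bound is Lemma~\ref{lem:saturate}. \qed
\end{proof}

The threshold $k_0$ must grow as $\eps$ shrinks. Indeed, $\Ovl_k$ can be solved in time $\tilde O(n^{2-1/k})$ by scanning the sets larger than $n^{1/k}$ and sorting the $k$-subsets of the others~\cite{DTL}. By Lemma~\ref{lem:easy}, each individual $\Ent_k$ is then subquadratic.

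\subsection{Detecting $K_{2,k}$ in graphs}

Two overlapping sets form a copy of $K_{2,k}$ in the incidence graph. So do two points that lie in $k$ sets, and a subgraph detector cannot tell these cases apart. Lemma~\ref{lem:sep}(iv) lets us exclude the second one.

\begin{theorem}\label{thm:graph}
Under the assumption of Corollary~\ref{cor:main}, for every $\eps>0$ and every sufficiently large fixed $k$, no algorithm decides in time $O(p^{2-\eps})$, or in time $O(e^{4/3-\eps})$, whether a graph with $p$ vertices and $e$ edges has a (not necessarily induced) subgraph $K_{2,k}$.
\end{theorem}

\begin{proof}
Suppose such algorithms exist for some $\eps\le1/4$ and infinitely many $k$. We verify the premise of Lemma~\ref{lem:universe}, which contradicts the assumption by Theorem~\ref{thm:cons}. Set $r=5$, $m=\lceil32/\eps\rceil$ and $\gamma=1/(8m)$. Choose $k$ and raise the threshold to $\ell$ as in Lemma~\ref{lem:hard}, so that $k\ge\ell\ge48m$. Let $q$ be the least power of $q_0$ with $Q^2/q\ge N$. Then $Q^2=\Theta(qN)$, and for large $N$ the universe has size at most $\sqrt q$.

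Run \textsc{Separate} $Cq^{30}$ times, for a large constant $C$. Each time, test the incidence graph of the sets $S(u)$ for $K_{2,k}$. If the join has a solution, then by Lemma~\ref{lem:sep}(ii) some graph contains a copy with probability at least $0.9$. If it has none, then a copy requires the event in (iii) or (iv) to fail. In one trial this has probability $O(Q^{-2}+Q^4q^{-k})=O(Q^{-2})$, so with high probability it never happens.

Each graph has $O(Q^2)$ vertices and $O(Q^3)$ edges. Under either bound it is built and tested in time $\tilde O(Q^{4-2\eps})$. Since $q^{32}\le Q^\eps$ and $Q\ge\sqrt N$, the total time is
\[ \tilde O(q^{30}Q^{4-2\eps})=\tilde O(N^2q^{32}Q^{-2\eps})=\tilde O(N^{2-\eps/2}). \]
This is the premise of Lemma~\ref{lem:universe} with $\delta=\eps/3$. \qed
\end{proof}

The exponent $2$ here is optimal. Enumerate the paths of length two and count them by their endpoints. A counter reaches $k$, or the paths run out, within $O(kp^2)$ steps.

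\section{Related Work}

The problem $\Ent_k$ and the representation by blocks come from~\cite{SH}, which gives no lower bound. Overlap joins with a constant threshold were studied in~\cite{DTL}, with an exponent that approaches $2$ as the threshold grows. Corollary~\ref{cor:main} shows conditionally that this behavior cannot be avoided, even for a single list and a yes-or-no answer.

The closest lower bounds are those of Karthik and Manurangsi~\cite{KM} and of Bukh, Karthik and Narayanan~\cite{BKN}. The first paper reduces two-list maximum inner product to its one-list version, using a Reed--Solomon code and a coset of it. The second uses random polynomials, and also treats intersections of more than two sets. We follow their plan of composing an instance with a gadget that favors pairs from different lists. In their quadratic lower bounds the threshold grows with the input. In~\cite{BKN} the gadget for pairs also has $N$ sets of about $\sqrt N$ elements, which precludes a bound quadratic in the total size. Our gadget has constant threshold and sets of size $N^{1/s}$ for any fixed $s$.

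Subspace polynomials were used to place many codewords near one word in~\cite{BKR}, and Lemma~\ref{lem:subspace} is a count of that kind. The idea that an algebraic bound on an intersection is attained with constant probability appears in~\cite{BKN}, and for evasive sets and lines in~\cite{PTY}. The grouping in Lemma~\ref{lem:easy} is from~\cite{VW}. The splitting of variables in Theorem~\ref{thm:cons} is standard~\cite{Wil}.

The bounds $O(p^2)$ and $O(e^{4/3})$ are the classical ones for detecting the $4$-cycle $K_{2,2}$~\cite{AYZ}. Superlinear lower bounds for that problem follow from hypotheses on triangle detection~\cite{ABKZ}. Theorem~\ref{thm:graph} conditionally reaches both classical exponents, but only in the limit of large $k$.

Several standard hypotheses fell in 2026, including those for 3SUM and APSP~\cite{AV} and for hypercliques of fixed uniformity~\cite{ALPPW,Fis}; on the exponential time hypothesis see~\cite{MIT}. We assume none of these, nor SETH. The new savings for Max-$t$-SAT depend on $t$~\cite{ALPPW,Fis}, and recent savings for orthogonal vectors depend on $c$~\cite{OV26}. To our knowledge, none of the three conclusions of Theorem~\ref{thm:cons} is known with a single $\delta$. Theorems~\ref{thm:main} and~\ref{thm:cons} hold regardless of how those questions are resolved.

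\end{document}
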